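# The Error Exponent of Channel Identification With Finite-Memory Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of $M$ known discrete memoryless channels is to be identified from $n$ probes, each of which may depend on earlier responses. For $M=2$, Markov feedback policies are known to do no better than a constant input. We determine the optimal Bayesian error exponent of Markov policies for every $M$. It is a single-letter max–min expression in the multivariate Chernoff functions of the channels, and deterministic policies of order $k$ come within $O(k^{-1/2})$ of it. No signal selector with $o(n)$ states exceeds this exponent, even if it is randomized, time varying, and designed for the horizon $n$.**

**The condition $o(n)$ is sharp. For binary outputs, any superlinear number of states attains the exponent of unrestricted feedback, and that exponent can be strictly larger already for $M=3$. Finite memory always attains at least half of the unrestricted exponent, and the constant one half is the best possible.**

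***Index Terms*—Active hypothesis testing, channel identification, Chernoff information, controlled sensing, error exponent, feedback, finite memory, Markov policy.**

## I. Introduction

In channel identification, a hypothesis $h\in\{1,\ldots,M\}$ specifies a memoryless channel $P^h[y\mid x]$. A signal selector applies inputs $x_1,\ldots,x_n$, and a detector then infers $h$ from the inputs and the outputs $y_1,\ldots,y_n$. The figure of merit is the exponent of the Bayesian probability of error. The detector always sees the entire record, and policies differ in how much of the record the selector may use.

*Open-Loop Policies:* The inputs are fixed in advance. Mitran and Kavčić [9] found the optimal exponent $E_t$.

*Markov Policies:* A time-invariant rule chooses each input from the last $k$ inputs and outputs. The exponent of a given irreducible policy was evaluated in [9, Thm. 7]. The optimization over policies was carried out for $M=2$, where a constant input is best [9, Thm. 8].

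*Unrestricted Policies:* Each input may depend on the whole past. We write $E_\infty$ for the optimal exponent. Hayashi [5] showed that $E_\infty=E_t$ when $M=2$. Nitinawarat, Atia, and Veeravalli [10] bounded $E_\infty$ and showed that it can exceed $E_t$ when $M=3$. Komiyama, Tsuchiya, and Honda [7] described it as a limit of multistage optimization problems, and Vijayan [12] as the value of a differential game.

The policies in [10] and [12] that improve on $E_t$ keep running log-likelihoods, so their memory grows with $n$. This leaves open how much of the gain from feedback is available to a Markov policy, or to any selector with a small memory. We answer this question for every $M$.

For a distribution $p$ on the hypotheses, let

$$C_x(p)\triangleq-\log\sum_y\prod_{h=1}^M P^h[y\mid x]^{p_h},\qquad C(p)\triangleq\max_x C_x(p).\tag{1}$$

Choose, for each pair $i<j$, a distribution $p^{ij}$ supported in $\{i,j\}$. We call the convex hull $K$ of these $\binom M2$ points a *transversal*. We show that the optimal exponent of finite-memory feedback is

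$$E_{\rm fm}\triangleq\max_{K\text{ transversal}}\ \min_{p\in K}\ C(p).\tag{2}$$

The same exponent holds over a wide range of memory sizes. With $D\triangleq\min\{M,|\mathcal Y|\}-1$, where $\mathcal Y$ is the output alphabet, the results are as follows.

| Memory of the selector | Optimal exponent |
|---|---|
| None (from [9]) | $E_t$ |
| Markov, supremum over fixed orders | $E_{\rm fm}$ |
| $W$ states, $1\ll W\ll n$ | $E_{\rm fm}$ |
| Markov of order $k$, $1\ll k\ll\log n$ | $E_{\rm fm}$ |
| $W$ states, $W\gg n^D$ | $E_\infty$ |
| Markov of order $k\gg\log n$ | $E_\infty$ |

We also prove the sharp inequality $E_\infty\le 2E_{\rm fm}$. By comparison, $E_{\rm fm}/E_t$ can be arbitrarily large.

Our problem differs from classical finite-memory hypothesis testing [1], [3], in which the decision is a function of the machine's last state. Here the memory limits only the choice of experiments, and the error decays exponentially even with a single state.

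The closest earlier work on achievability is [12]. It brought Blackwell's approachability [2] into this problem and obtained a policy with unbounded memory that does at least as well as every open-loop policy. The block policy in Section IV rests on the same idea. The main new step is the converse, which identifies what limited memory rules out. We show that a selector with few states can be confined, at a cost of $e^{o(n)}$ in probability, to records made of independent blocks. The cost is this small under all tilted channels simultaneously. Chernoff bounds are tight on such records, and their concavity produces the convex hull in (2).

Section II fixes notation. Section III proves the converse, and Section IV constructs the Markov policies. Section V compares finite memory with unrestricted feedback. Section VI evaluates all three exponents for three binary-output channels, and Section VII concludes. Two analytic lemmas are deferred to the Appendix.

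## II. Preliminaries

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, each has at least two letters, and $M\ge2$. As in [9], every $P^h[y\mid x]$ and every prior probability is positive. Let $\pi$ be the smallest prior probability, and let $b\triangleq\max_{h,x,y}(-\log P^h[y\mid x])$. Logarithms are natural. Unless stated otherwise, constants in $O(\cdot)$ depend only on the channels and the prior.

### A. Policies and Error Exponents

*Definition 1:* A *$W$-state selector* has a state $S_t\in\{1,\ldots,W\}$. At time $t$ it draws $X_t$ from a law that depends on $S_{t-1}$, and then draws $S_t$ from a law that depends on $(S_{t-1},X_t,Y_t)$. Both laws may depend on $t$ and on the horizon $n$. Let $P_e(n,W)$ be the least error probability of the maximum *a posteriori* (MAP) detector over all such selectors, with $W=\infty$ meaning no restriction. We set

$$E(n,W)\triangleq-\frac1n\log P_e(n,W),\qquad E_\infty\triangleq\limsup_{n\to\infty}E(n,\infty).\qquad\square$$

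Drawing the values of all random rules in advance represents a selector as a mixture of deterministic $W$-state selectors. Revealing the draw can only help the detector. Hence $P_e(n,W)$ is attained by a deterministic selector (compare [3]).

*Definition 2 ([9]):* A *Markov policy of order $k$* draws $X_t$, for $t>k$, from a fixed conditional law given the preceding $k$ inputs and outputs. The first $k$ inputs follow a start-up rule that gives every letter positive probability. The *exponent* of the policy is the limit of $-\frac1n\log P_e$, where $P_e$ is its MAP error probability at time $n$. The policy is *error exponent stable* when this limit exists. $\square$

A Markov policy of order $k$ is a selector with $(|\mathcal X||\mathcal Y|)^k$ states.

Let $\Delta$ be the simplex of distributions on the hypotheses, with vertices $e_h$, and let $\Delta_{ij}$ be the edge from $e_i$ to $e_j$. The open-loop exponent of [9, Thm. 5], in the form given in [10, Thm. 1], is

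$$E_t=\max_Q\ \min_{i<j}\ \max_{p\in\Delta_{ij}}\sum_xQ[x]\,C_x(p),\tag{3}$$

where $Q$ ranges over the distributions on $\mathcal X$.

### B. Likelihood Vectors, Tilted Channels, and Potentials

Let $\ell(x,y)\in[0,b]^M$ have coordinates $-\log P^h[y\mid x]$. Under a deterministic policy, an output string $\omega=y_1^m$ determines the inputs. We put $L(\omega)\triangleq\sum_{t\le m}\ell(x_t,y_t)$, so that $P^h[\omega]=e^{-L_h(\omega)}$.

Following [9], $\operatorname{min2}L$ denotes the second smallest coordinate of $L$. Equivalently, $\operatorname{min2}L=\min_{i<j}\max\{L_i,L_j\}$. The MAP error probability of a deterministic policy satisfies

$$\pi\sum_{\omega\in\mathcal Y^n}e^{-\operatorname{min2}L(\omega)}\ \le\ P_e\ \le\ \sum_{\omega\in\mathcal Y^n}e^{-\operatorname{min2}L(\omega)}.\tag{4}$$

The lower bound holds because every decision rejects one of the two most likely hypotheses. The maximum-likelihood detector gives the upper bound.

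We have $C_x(p)=-\log\sum_ye^{-\langle p,\ell(x,y)\rangle}$. This function is concave on $\Delta$, takes values in $[0,b]$, and is $b$-Lipschitz for $\|\cdot\|_1$. In particular, the extrema in (2) are attained. The *tilted channel* is

$$V^p[y\mid x]\triangleq e^{C_x(p)-\langle p,\ell(x,y)\rangle}\ \ge\ e^{-b}.$$

Let $V^p[\omega]$ be the probability of $\omega\in\mathcal Y^m$ when a given deterministic policy is run on $V^p$. Put $d^p(\omega)\triangleq L(\omega)+(\log V^p[\omega])\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then

$$d^p(\omega)\in[-mb,mb]^M,\qquad\langle p,d^p(\omega)\rangle=\sum_{t\le m}C_{x_t}(p)\le mC(p).\tag{5}$$

*Definition 3:* A *potential* is a function $U:\mathbb R^M\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $U(z+c\mathbf 1)=U(z)+c$ for all real $c$. A vector $p$ is a *supergradient* of $U$ at $z$ if $U(z+v)\le U(z)+\langle p,v\rangle+o(\|v\|)$ as $v\to0$. $\square$

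Every potential is $1$-Lipschitz for $\|\cdot\|_\infty$ and satisfies

$$e^{-U(z+L(\omega))}=V^p[\omega]\,e^{-U(z+d^p(\omega))}.\tag{6}$$

For a transversal $K$ and for $0<\alpha\le\frac12$, we will use the potentials

$$U_K(L)\triangleq\min_{p\in K}\langle p,L\rangle,\qquad U_\alpha(L)\triangleq\alpha\min_hL_h+(1-\alpha)\operatorname{min2}L.$$

Both vanish at the origin, and both are at most $\operatorname{min2}L$.

## III. The Converse for Sublinear Memory

### A. A State Common to Many Channels

We first show that a selector with few states has one final state that is not too unlikely under any of a given list of channels. The scale $\sqrt{mW}$ also appears in Wang's bound for worst-case approximate counting [13], and our potential argument is a probabilistic analog of the one used there. The use of exponential perturbations to make near-ties rare comes from Kalai and Vempala [6].

*Lemma 1:* Let $V^1,\ldots,V^N$, $N\ge2$, be channels whose entries are all at least $e^{-b}$. Run a deterministic $W$-state selector for $m$ steps from a fixed state, and let $\mu^a_t$ be the law of $S_t$ under $V^a$. Then some state $s$ satisfies

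$$\min_a\mu^a_m(s)\ \ge\ \frac1W\exp\Big(-2b\sqrt{mW(1+\log N)}\Big).\qquad\square$$

*Proof:* Let $u_1,\ldots,u_N$ be independent exponential variables of mean $R$, and define

$$g_t(s)\triangleq\min_ae^{-u_a}\mu_t^a(s),\qquad G_t\triangleq\sum_sg_t(s).$$

The laws $\mu_t^1,\ldots,\mu_t^N$ have a common support, and we consider only states in it. Call $s$ *settled* at time $t$ if there is an index $a$ with

$$e^{-u_a}\mu^a_t(s)\le e^{-b}\,e^{-u_{a'}}\mu_t^{a'}(s)\quad\text{for all }a'\ne a.\tag{7}$$

Condition (7) says that $u_a\ge\theta_a+b$, where

$$\theta_a=\max_{a'\ne a}\Big\{u_{a'}+\log\frac{\mu_t^a(s)}{\mu_t^{a'}(s)}\Big\}.$$

Since $u_a$ is exponential and independent of $\theta_a$,

$$\Pr[u_a\ge\theta_a+b]\ge e^{-b/R}\Pr[u_a\ge\theta_a].$$

As $a$ varies, the events on the left are disjoint, and those on the right cover the probability space. Hence $s$ is settled with probability at least $e^{-b/R}\ge1-b/R$. The probability that some state is unsettled at time $t$ is therefore at most $Wb/R$.

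Let $x(s)$ be the input sent from state $s$ at time $t+1$. The next state is a function of $(s,y)$, and a minimum of sums is at least the sum of the minima. Thus

$$G_{t+1}\ge\sum_s\sum_y\min_a\Big\{e^{-u_a}\mu_t^a(s)\,V^a[y\mid x(s)]\Big\}.$$

The inner sum is always at least $e^{-b}g_t(s)$. If $s$ is settled, the index in (7) attains the minimum for every $y$, so the inner sum equals $g_t(s)$. Consequently $G_{t+1}\ge e^{-b}G_t$ always, and $G_{t+1}\ge G_t$ when all states are settled. Averaging over $u$ gives

$$\mathbb E\log G_{t+1}\ge\mathbb E\log G_t-Wb^2/R.$$

Also $\mathbb E\log G_0=-\mathbb E\max_au_a\ge-R(1+\log N)$. Since the $u_a$ are nonnegative,

$$\log\sum_s\min_a\mu_m^a(s)\ \ge\ \mathbb E\log G_m\ \ge\ -R(1+\log N)-mWb^2/R.$$

Take $R=b\sqrt{mW/(1+\log N)}$ and choose the largest of the at most $W$ terms on the left. ∎

### B. The Upper Bound on the Exponent

*Theorem 1:* Let $1\le W\le n$ and $\rho=W/n$. Then

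$$E(n,W)\le E_{\rm fm}+O\Big(\big(\rho\log(3/\rho)\big)^{1/4}\Big).\qquad\square$$

*Proof:* Fix a deterministic $W$-state selector. Write $\lambda=\log(3/\rho)$ and $\delta=(\rho\lambda)^{1/4}$, and note that $1/n\le\rho=O(\delta)$. The proof has three parts. We construct a product set of records, use concavity to select a pair of hypotheses, and bound the probability of confusing that pair.

*Part 1:* Let $\mathcal N\subset\Delta$ be the set of distributions with denominator $\lceil1/\rho\rceil$. Then $\log|\mathcal N|\le M\lambda$, and every point of $\Delta$ is within $\|\cdot\|_1$-distance $M\rho$ of $\mathcal N$. Divide the $n$ steps into $B=\lceil\delta^{-2}\rceil\le n$ blocks, with lengths $1\le m_l\le2n/B$.

Let $s_0$ be the initial state. Given $s_{l-1}$, apply Lemma 1 to block $l$, started from $s_{l-1}$, and to the channels $V^q$, $q\in\mathcal N$. Call the resulting state $s_l$. Let $\Omega_l\subseteq\mathcal Y^{m_l}$ be the set of strings that lead from $s_{l-1}$ to $s_l$, and put $\Omega=\Omega_1\times\cdots\times\Omega_B$. Using $\log W\le\sqrt W$, we obtain for every $q\in\mathcal N$

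$$-\log V^q[\Omega]=O\Big(\sum_l\sqrt{m_lW\lambda}\Big)=O\big(\sqrt{BnW\lambda}\big)=O(n\delta).\tag{8}$$

*Part 2:* Define

$$f(p)\triangleq-\log\sum_{\omega\in\Omega}e^{-\langle p,L(\omega)\rangle}.$$

This function is concave and $nb$-Lipschitz. By (5), $e^{-\langle q,L(\omega)\rangle}\ge V^q[\omega]e^{-nC(q)}$. Hence (8) gives $f(q)\le nC(q)+O(n\delta)$ on $\mathcal N$. The Lipschitz bounds extend this to

$$f(p)\le nC(p)+O(n\delta)\quad\text{for all }p\in\Delta.\tag{9}$$

For each pair $i<j$, let $p^{ij}$ maximize $f$ on $\Delta_{ij}$. These points generate a transversal $K$. By concavity, the minimum of $f$ on $K$ is attained at one of them. For that pair, (9) gives

$$f(p^{ij})=\min_Kf\le n\min_KC+O(n\delta)\le nE_{\rm fm}+O(n\delta).\tag{10}$$

*Part 3:* We finish with a change of measure in the manner of [11]. Write $p=p^{ij}=(1-\theta)e_i+\theta e_j$ and $\Lambda=L_j-L_i$. Give $\Omega$ the probability law $e^{f(p)-\langle p,L(\omega)\rangle}$.

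On $\Omega$, each block starts in a fixed state, so its contribution to $L$ depends only on its own outputs. The blocks are therefore independent under this law, and

$$\operatorname{Var}\Lambda\le\sum_l(m_lb)^2\le2b^2n^2/B\le2(bn\delta)^2.$$

Next, $\max\{L_i,L_j\}=\langle p,L\rangle+\psi(\Lambda)$, where $\psi(v)=\max\{-\theta v,(1-\theta)v\}$ is $1$-Lipschitz. The derivative of $f$ along the edge, with respect to $\theta$, is $\mathbb E\Lambda$. Because $p$ maximizes $f$ on the edge, this derivative is zero if $0<\theta<1$, nonpositive if $\theta=0$, and nonnegative if $\theta=1$. In each case $\psi(\mathbb E\Lambda)=0$. By (4) and Jensen's inequality,

$$P_e\ge\pi\sum_{\omega\in\Omega}e^{-\max\{L_i(\omega),L_j(\omega)\}}=\pi e^{-f(p)}\,\mathbb Ee^{-\psi(\Lambda)}\ge\pi e^{-f(p)-\sqrt{\operatorname{Var}\Lambda}}.$$

Together with (10), this proves the theorem. ∎

*Remark:* Part 2 shows that $\min_{i<j}\max_{\Delta_{ij}}f\le E_{\rm fm}$ for every continuous concave $f\le C$. Equality holds for $f(p)=E_{\rm fm}-b\min_{q\in K}\|p-q\|_1$ when $K$ is an optimal transversal. The open-loop formula (3) is the same optimization restricted to mixtures of the functions $C_x$. Finite memory thus enlarges the admissible class from these mixtures to all concave minorants of $\max_xC_x$.

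## IV. Optimal Markov Policies

We first construct a policy for a single block. We then repeat it by a rule that needs no clock.

*Proposition 1:* Let $U$ be a potential with $U(0)=0$, and let $0\le\gamma\le b$. Suppose that $C(p)\ge\gamma$ for every supergradient $p$ of $U$. Then, for every $m$, some deterministic $m$-step policy satisfies

$$\sum_{\omega\in\mathcal Y^m}e^{-U(L(\omega))}\le\exp\big(-m\gamma+2b\sqrt{Mm}\big).\qquad\square$$

*Proof:* Let $U^\eta$ be the smoothed potential of Lemma 3 in the Appendix. Apply part 3 of that lemma for one step, with $\tilde U=U-\gamma$ and $d=\gamma\mathbf 1$. For every $L$ it gives an input $x$ with

$$\sum_ye^{-U^\eta(L+\ell(x,y))}\le e^{-U^\eta(L)-\gamma+2Mb^2/\eta}.$$

Send this input whenever the current likelihood vector is $L$, and iterate the inequality $m$ times. Since $U\le U^\eta\le U+\eta/2$, the sum in the statement is at most $\exp(-m\gamma+2Mb^2m/\eta+\eta/2)$. Take $\eta=2b\sqrt{Mm}$. ∎

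*Theorem 2:* For every $k\ge7$ there is a Markov policy of order $k$, deterministic after time $k$, that is error exponent stable and has exponent at least $E_{\rm fm}-O(k^{-1/2})$. This holds for every start-up rule. $\square$

*Proof:* Let $r\ge2$ be the largest integer with $F\triangleq r^2+r+1\le k$, and put $m=r(r-1)$. Let $K$ attain (2). By Lemma 2 in the Appendix, the supergradients of $U_K$ lie in $K$. Proposition 1 therefore supplies an $m$-step *block policy* for $U=U_K$ and $\gamma=E_{\rm fm}$.

*Part 1:* Name two input letters $0$ and $1$. A *marker* is the input string $0^r1$. A *body* has $r^2$ positions. Positions $r,2r,\ldots,r^2$ carry the input $1$. The other $m$ positions are *free*, and they carry a fresh run of the block policy, driven by the outputs at those positions.

At time $t>k$ the rule is as follows.

1) If a marker ended at one of the times $t-r^2,\ldots,t-1$, let $t'$ be the latest such time. Send the input for position $t-t'$ of a body that starts at time $t'+1$.

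2) Otherwise, send $1$ if the last $r$ inputs are all $0$, and send $0$ if they are not.

This rule is time invariant and uses only the last $k$ inputs and outputs.

Let $\tau\ge k$ be the first time from $k$ onward at which a marker ends. If no marker ends at the times $k,\ldots,k+r^2-1$, then case 2 applies and completes one within $r+1$ steps. Hence $\tau\le k+F$.

A body follows a $1$, contains no run of $r$ zeros, and ends in $1$. So no marker ends inside a body, and case 2 appends a full marker after it. After time $\tau$, the record thus consists of *frames* of length $F$, each made of a body and a marker. Under every hypothesis, the frames are independent, identically distributed, and independent of the record up to $\tau$.

*Part 2:* At least $\nu=\lfloor(n-k-F)/F\rfloor$ frames are complete by time $n$. Consider a detector that uses only the free positions of the first $\nu$ frames. The potential $U_K$ is superadditive and at most $\operatorname{min2}$. By (4) and Proposition 1,

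$$P_e\le\Big(\sum_{\omega\in\mathcal Y^m}e^{-U_K(L(\omega))}\Big)^{\nu}\le\exp\Big(-\nu\big(mE_{\rm fm}-2b\sqrt{Mm}\big)\Big).$$

The resulting exponent is $(mE_{\rm fm}-2b\sqrt{Mm})/F=E_{\rm fm}-O(k^{-1/2})$.

It remains to check stability. The likelihood ratios of the record up to $\tau$ are at most $e^{b(k+F)}$. Up to a factor independent of $n$, the MAP error therefore lies between the optimal errors for $\lceil n/F\rceil$ and for $\nu$ independent frames. By (4) and Chernoff's theorem [4], both have the same exponent, namely the smallest pairwise Chernoff information of one frame divided by $F$. ∎

*Corollary 1:* For every $M$ and every family of positive channels, the following hold.

1) The supremum of the exponents of Markov policies, over all orders, is $E_{\rm fm}$.

2) If $W_n\to\infty$ and $W_n/n\to0$, then $E(n,W_n)\to E_{\rm fm}$.

3) If $k_n\to\infty$ and $(|\mathcal X||\mathcal Y|)^{k_n}=o(n)$, then the infimum of the error probability at time $n$ over Markov policies of order $k_n$ is $e^{-nE_{\rm fm}+o(n)}$. $\square$

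*Proof:* Theorem 1 gives all three upper bounds on the exponent. For the lower bounds, fix $k$ in Theorem 2. That policy is admissible for all large $n$. Let $n\to\infty$ and then $k\to\infty$. ∎

*Remark:* When $M=2$, a transversal is a single point. Then (2) is the largest Chernoff information of a single input, which recovers [9, Thm. 8].

## V. Comparison With Unrestricted Feedback

### A. Memory Sufficient for the Unrestricted Exponent

That a bounded number of batches approaches the unrestricted exponent was shown in [7]. We give a direct argument that also counts the states. Recall that $D=\min\{M,|\mathcal Y|\}-1$.

*Theorem 3:*

1) If $W_n/n^D\to\infty$, then $E(n,\infty)-E(n,W_n)\to0$.

2) If $k_n/\log n\to\infty$, then for each $n$ there is a Markov policy of order $k_n$ whose error probability at time $n$ is at most $e^{o(n)}P_e(n,\infty)$. $\square$

*Proof:* *Part 1:* For $0\le t\le n$ define

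$$U_t(z)\triangleq-\log\min\sum_{\omega\in\mathcal Y^{n-t}}e^{-\operatorname{min2}(z+L(\omega))},$$

where the minimum is over deterministic $(n-t)$-step policies. Each $U_t$ is a potential, and $U_n=\operatorname{min2}$. By (4), $e^{-U_0(0)}\le P_e(n,\infty)/\pi$.

Fix $z\in\mathbb R^M$, $p\in\Delta$, and $m\le n-t$. By (6), the first $m$ steps of a minimizing policy satisfy

$$e^{-U_t(z)}=\sum_{\omega\in\mathcal Y^m}e^{-U_{t+m}(z+L(\omega))}=\sum_{\omega\in\mathcal Y^m}V^p[\omega]\,e^{-U_{t+m}(z+d^p(\omega))}.$$

Hence some $d=d^p(\omega)$ has $U_{t+m}(z+d)\ge U_t(z)$. By (5), part 3 of Lemma 3 applies. For every $L$, there is thus one input whose $m$-fold repetition gives

$$\sum_{\omega\in\mathcal Y^m}e^{-U^\eta_{t+m}(L+L(\omega))}\le e^{-U_t^\eta(L)+2Mb^2m^2/\eta}.\tag{11}$$

Fix $B\le n$ and divide the horizon into $B$ blocks of length at most $2n/B$. The selector stores an estimate $\hat L$ of $L-L_1\mathbf 1$ on a grid of mesh $n/B^3$. It updates the estimate only at the ends of blocks. Throughout a block, it sends the input that (11) assigns to $\hat L$. The number of possible values of $\hat L$ is bounded independently of $n$.

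Within a block, the selector keeps one of two records. If $|\mathcal Y|\le M$, it counts the occurrences of $|\mathcal Y|-1$ output letters. Otherwise it sums the $M-1$ differences $\ell_h-\ell_1$, each rounded to a multiple of $B^{-3}$. In either case it needs at most $c_Bn^D$ states, where the integer $c_B$ does not depend on $n$.

Each update adds at most $2n/B^3$ to the error in each coordinate of $\hat L$, so the error never exceeds $2n/B^2$. The smoothed functions in (11) are potentials. Therefore (11) holds for the true $L$ and the chosen input with an extra factor $e^{4n/B^2}$.

Iterate over the blocks, and use (4) and $U^\eta_n\le\operatorname{min2}+\eta/2$. This gives

$$P_e\le\frac{P_e(n,\infty)}{\pi}\exp\Big(\frac\eta2+\frac{4Mb^2n^2}{B\eta}+\frac{4n}B\Big).$$

With $\eta=n/\sqrt B$, we obtain

$$E(n,c_Bn^D)\ge E(n,\infty)-O(B^{-1/2}).\tag{12}$$

Since $B$ is arbitrary, the first claim follows.

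*Part 2:* The Markov policy will store the selector's state in its own inputs. Fix $B$, and let $k=\min\{k_n,\lfloor\sqrt n\rfloor\}$. Use the frames of Theorem 2, with the largest $r$ for which $2F\le k$.

Reserve the first $g=\lceil\log_2((n+1)c_Bn^D)\rceil$ free positions of each body for a *header*. Note that $g=o(m)$. The remaining free positions run the selector of Part 1, continuing from frame to frame, for the horizon

$$n'=(m-g)\lfloor(n-k)/F\rfloor=n-o(n).$$

The header spells out in binary the number of selector steps already taken and the selector's state.

The window of length $k$ contains the last marker, which locates the current position. Each new header is a function of the preceding body, which is also in the window. Each selector input is a function of the current header and the outputs that follow it. The rule is therefore time invariant and of order $k$. It may be defined arbitrarily on windows that do not arise in this way and after the selector has finished.

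Let the start-up rule send, with probability at least $1-e^{-n^2}$, a fixed string of length $k$. This string consists of ones, a marker, and the first body up to the end of its header. The failure probability is negligible because $P_e(n,\infty)\ge\pi e^{-bn}$.

Finally, (4) and $\ell\in[0,b]^M$ give $P_e(n',\infty)\le\pi^{-1}e^{b(n-n')}P_e(n,\infty)$. Apply (12) at the horizon $n'$, and let $B$ tend to infinity sufficiently slowly. ∎

### B. The Largest Possible Loss

Proposition 1, Lemma 2, and (4), applied to the nonconcave potential $U_\alpha$, give

$$\liminf_{n\to\infty}E(n,\infty)\ \ge\ \min\Big\{C(p):\ p\in\Delta,\ \ p_i=\alpha\text{ for some }i\ \text{ or }\ \max_hp_h\le\alpha\Big\}.\tag{13}$$

The set in (13) need not contain a transversal. This is how unrestricted feedback can exceed $E_{\rm fm}$, and the next theorem determines by how much.

*Theorem 4:* Every family of positive channels satisfies $E_{\rm fm}\le E_\infty\le2E_{\rm fm}$. The constant $2$ cannot be replaced by a smaller one. $\square$

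*Proof:* *Part 1:* The first inequality follows from Theorem 2. For the second, let $p$ minimize $C$ on the transversal generated by the midpoints of the edges. Then $C(p)\le E_{\rm fm}$ and $\max_hp_h\le\frac12$.

Run any deterministic $n$-step policy on $V^p$, and write $d=d^p(\omega)$. Since $e^{-d_h}=P^h[\omega]/V^p[\omega]$, we have $\mathbb Ee^{-d_h}=1$. By Markov's inequality, with probability at least $\frac12$ all the numbers $d_h+\log2M$ are nonnegative. The indices other than a minimizer of $d$ have total $p$-weight at least $\frac12$. On this event, (5) gives

$$\tfrac12(\operatorname{min2}d+\log2M)\le\langle p,d\rangle+\log2M\le nC(p)+\log2M.$$

By (4) and (6),

$$P_e\ge\pi\,\mathbb Ee^{-\operatorname{min2}d}\ge\frac{\pi}{4M}\,e^{-2nC(p)}.$$

Hence $E_\infty\le2E_{\rm fm}$.

*Part 2:* Let $M=2r$, $\mathcal X=\{0,1,\ldots,M\}$, $\mathcal Y=\{1,\ldots,M\}$, and $\epsilon=e^{-A}\le1/(2M)$. The channels are as follows.

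Input $0$ returns each $y\ne h$ with probability $\epsilon$ and otherwise returns $h$. Input $i\ge1$ asks whether $h=i$. The answer is wrong with probability $\epsilon^r$ if $h=i$, and with probability $\epsilon$ if $h\ne i$. The output is uniform on the first half of $\mathcal Y$ for "yes" and on the second half for "no."

Keeping the largest term in (1), after merging equivalent outputs, gives

$$C_0(p)\approx A\big(1-\max_hp_h\big),\qquad C_i(p)\approx A\min\{1-p_i,\ rp_i\},$$

each with an error of at most $\log2M$. Taking $\alpha=1/(r+1)$ in (13), we obtain

$$E_\infty\ge\frac{r}{r+1}A-\log2M.$$

Now take any transversal $K$. Say that $i$ *beats* $j$ if the generator on their edge gives $i$ the larger weight, with ties broken arbitrarily. The average number of wins is $r-\frac12$, so some $i$ beats at least $r$ others. Let $q\in K$ be the average of $r$ of the corresponding generators. Then $q_i\ge\frac12$, and $q_j\le1/(2r)$ for $j\ne i$. Every input therefore has $C_x(q)\le A/2+\log2M$, and so

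$$E_{\rm fm}\le A/2+\log2M.$$

Let $A\to\infty$ and then $r\to\infty$. ∎

*Remark:* Open-loop policies have no such guarantee. Let input $x\in\{1,\ldots,M-1\}$ ask whether $h\le x$, through a binary symmetric channel with Chernoff information $c>0$. Only input $x$ separates hypotheses $x$ and $x+1$, so (3) gives $E_t\le c/(M-1)$. On the other hand, if $\max_hp_h\le\frac12$, then some partial sum of $p$ lies in $[\frac14,\frac34]$, and concavity gives $C(p)\ge c/2$. The midpoint transversal then yields $E_{\rm fm}\ge c/2$ for every $M$.

## VI. An Example

A target occupies one of three cells, and each probe examines one cell. Thus $M=3$, $\mathcal X=\{1,2,3\}$, and $\mathcal Y=\{0,1\}$. Let $P^h[1\mid x]=0.999$ if $x=h$, and $P^h[1\mid x]=\frac12$ otherwise. Then $C_x(p)=\phi(p_x)$, where

$$\phi(\theta)=(1-\theta)\log2-\log\big(0.999^\theta+0.001^\theta\big).$$

This function is strictly concave and vanishes at $0$ and $1$. Its maximum is at $\theta^*\approx0.3178<\frac13$. Table I lists the values we need.

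**TABLE I.** Values of $\phi$, in nats

| $\theta$ | $3/14$ | $2/9$ | $\theta^*$ | $4/9$ | $1/2$ |
|---|---|---|---|---|---|
| $\phi(\theta)$ | 0.33974 | 0.34419 | 0.36760 | 0.34014 | 0.31593 |

*Proposition 2:* For these channels,

$$E_t=\tfrac23\phi(\tfrac12)\approx0.2106,\qquad E_{\rm fm}=\phi(\tfrac49)\approx0.3401,\qquad E_\infty=\phi(\theta^*)\approx0.3676.\qquad\square$$

*Proof:* *Part 1 ($E_t$):* By symmetry, we may assume $Q[1]\le Q[2]\le Q[3]$ in (3). The term for the pair $\{1,2\}$ is $\max_\theta\{Q[1]\phi(\theta)+Q[2]\phi(1-\theta)\}$, which is convex in $Q$. The extreme points of the ordered region are $(0,0,1)$, $(0,\frac12,\frac12)$, and $(\frac13,\frac13,\frac13)$. The term takes the values $0$, $\frac12\phi(\theta^*)$, and $\frac23\phi(\frac12)$ there. The last is the largest, and the uniform $Q$ attains it for every pair.

*Part 2 ($E_\infty$):* No $p\in\Delta$ has all coordinates at most $\theta^*$. So (13) with $\alpha=\theta^*$ gives $\liminf_nE(n,\infty)\ge\phi(\theta^*)$. The reverse inequality follows from the bound $E_\infty\le\min_{i<j}\max_{\Delta_{ij}}C$ of [10, Thm. 2].

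*Part 3 ($E_{\rm fm}$):* Let $K$ be generated by the three cyclic shifts of $(\frac13,\frac23,0)$. With indices taken modulo 3, every $p\in K$ satisfies

$$2p_i+p_{i+1}\le\tfrac43,\qquad p_i+2p_{i+1}\ge\tfrac23.$$

Thus no two coordinates exceed $\frac49$, and no two are below $\frac29$. The middle coordinate lies in $[\frac29,\frac49]$, and Table I gives $E_{\rm fm}\ge\phi(\frac49)$.

Suppose now that $C>\phi(\frac49)$ on some transversal $K$. By Table I, every point of $K$ then has a coordinate in $I=(\frac3{14},\frac49)$. In particular, the smaller weight of each generator lies in $I$. We use "beats" as in the proof of Theorem 4.

Suppose that $h$ beats $i$ and $i$ beats $j$. In the coordinate order $(h,i,j)$, the two generators are $(1-a,a,0)$ and $(0,1-c,c)$, with $a,c\in I$. Mixing them in the ratio $(1-c):(1-2a)$ gives a point of $K$ proportional to $(1,1,R)$, where

$$R=\frac{1-2a}{1-a}\cdot\frac{c}{1-c}.$$

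If $R\le\frac14$, this point has two coordinates at least $\frac49$ and one at most $\frac19$, so none lies in $I$. Hence $R>\frac14$.

If the relation "beats" is cyclic, there are three such ratios. Their product consists of three factors of the form $a(1-2a)/(1-a)^2$. Each factor is at most $\frac14$, because $(1-a)^2-4a(1-2a)=(1-3a)^2$. This is a contradiction.

Otherwise, we may assume that 1 beats 2 and 3, and that 2 beats 3. Let $a,a',c$ be the smaller weights of $p^{12},p^{13},p^{23}$. On the segment from $p^{12}$ to $p^{13}$, the first coordinate exceeds $\frac12$. At one point of it, the other two coordinates both equal $(1/a+1/a')^{-1}$, so this number lies in $I$. Therefore

$$\frac1a<\frac{14}3-\frac94=\frac{29}{12}.$$

It follows that $R<\frac5{17}\cdot\frac45<\frac14$, again a contradiction. ∎

Here $D=1$. The optimal exponent is therefore about $0.3401$ whenever $1\ll W\ll n$, and about $0.3676$ whenever $W\gg n$. By (12), a sufficiently large constant multiple of $n$ states already exceeds $E_{\rm fm}$. The condition $W_n=o(n)$ in Corollary 1 thus cannot be weakened to $W_n=O(n)$.

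## VII. Conclusion

For any number of positive memoryless channels, the optimal exponent of Markov feedback is the single-letter quantity (2). Deterministic time-invariant policies approach it. A clock, randomization, knowledge of the horizon, and any sublinear number of states do not improve on it. It can be strictly smaller than the exponent of unrestricted feedback, by a factor whose supremum is exactly two. The loss disappears once the Markov order grows faster than $\log n$.

For binary outputs, these results identify the exponent on both sides of the critical scale $W=\Theta(n)$. We have not determined it at that scale or, for larger alphabets, in the range between $n$ and $n^D$ states.

## Appendix

We collect here the facts about potentials used above.

*Lemma 2:* Every supergradient $p$ of a potential lies in $\Delta$. If the potential is $U_K$, then $p\in K$. If it is $U_\alpha$, then either $p_i=\alpha$ for some $i$, or $\max_hp_h\le\alpha$. $\square$

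*Proof:* Let $p$ be a supergradient at $z$, and let $\epsilon\downarrow0$. The choices $v=\pm\epsilon\mathbf 1$ give $\sum_hp_h=1$. The choice $v=\epsilon e_h$ and monotonicity give $p_h\ge0$.

If $p\notin K$, there is a separating vector $v$ with $\langle p,v\rangle<U_K(v)$. But $U_K(z+\epsilon v)\ge U_K(z)+\epsilon U_K(v)$, so $p$ is not a supergradient of $U_K$.

For $U_\alpha$, suppose first that $z$ has a unique smallest coordinate $z_i$. Then $U_\alpha(z\pm\epsilon e_i)=U_\alpha(z)\pm\alpha\epsilon$ for small $\epsilon$, so $p_i=\alpha$. If the smallest coordinate is tied, then $U_\alpha(z-\epsilon e_h)\ge U_\alpha(z)-\alpha\epsilon$ for every $h$ and small $\epsilon$. This gives $p_h\le\alpha$. ∎

The last lemma is an exponential-moment form of Blackwell's steering rule [2] and of the extremal aiming of Krasovskii and Subbotin [8].

*Lemma 3:* For a potential $U$ and $\eta>0$, define

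$$U^\eta(L)\triangleq\max_{z\in\mathbb R^M}\Big\{U(z)-\frac{\|z-L\|_2^2}{2\eta}\Big\}.$$

Fix $L$, let $z$ attain the maximum, and put $p=(z-L)/\eta$.

1) The function $U^\eta$ is a potential, and $U\le U^\eta\le U+\eta/2$.

2) The vector $p$ is a supergradient of $U$ at $z$.

3) Let $\tilde U$ be a potential. Suppose that some $d\in[-mb,mb]^M$ satisfies $\langle p,d\rangle\le mC(p)$ and $\tilde U(z+d)\ge U(z)$. If an input $x$ with $C_x(p)=C(p)$ is sent $m$ times, then

$$\sum_{\omega\in\mathcal Y^m}e^{-\tilde U^\eta(L+L(\omega))}\le e^{-U^\eta(L)+2Mb^2m^2/\eta}.\qquad\square$$

*Proof:*

1) We have $U^\eta(L)=\max_v\{U(L+v)-\|v\|_2^2/(2\eta)\}$, which inherits both properties of a potential. Since $U(L+v)\le U(L)+\|v\|_2$, the maximum exists and is at most $U(L)+\eta/2$. The choice $v=0$ gives the lower bound.

2) Comparing $z$ with $z+v$ in the maximum gives $U(z+v)\le U(z)+\langle p,v\rangle+\|v\|_2^2/(2\eta)$.

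3) Use the point $z+d$ in the maximum that defines $\tilde U^\eta$. Then

$$\begin{aligned}\tilde U^\eta(L+L(\omega))&\ge U(z)-\frac{\|(z-L)+(d-L(\omega))\|_2^2}{2\eta}\\&=U^\eta(L)+\langle p,L(\omega)-d\rangle-\frac{\|d-L(\omega)\|_2^2}{2\eta}\\&\ge U^\eta(L)+\langle p,L(\omega)\rangle-mC(p)-\frac{2Mb^2m^2}{\eta}.\end{aligned}$$

The claim follows because $\sum_\omega e^{-\langle p,L(\omega)\rangle}=e^{-mC_x(p)}=e^{-mC(p)}$. ∎
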